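# The Sparsification–Approximation Trade-off for Weighted Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

How many edges of a Correlation Clustering (CC) instance are needed to pin down its optimum within a factor $\alpha$? We show that for arbitrary weights and every fixed $\alpha>1$ the answer is $n^{1+\Theta(1/\alpha)}$. More generally, for every budget $m$ between $Cn$ and $n^2$, the best factor that an $m$-edge sparsifier can guarantee is
$$\Theta\!\left(\frac{\log n}{\log(m/n)+\log\log n}\right).$$
The same trade-off governs algorithms with arbitrary memory contents. We give a deterministic $k$-pass streaming algorithm with ratio $(1+\varepsilon)k$ and space $\tilde O(n^{1+1/k}/\varepsilon^2)$, with no restriction on running time. Conversely, every deterministic $\alpha$-approximation with $n^{o(1)}$ passes needs $n^{1+0.53/\alpha-o(1)}$ bits. As $\alpha\to1$, the exponent of the required space tends to $2$, even for randomized algorithms that output a clustering. All results also hold for minimum multicut.

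## 1 Introduction

Correlation Clustering [BBC04] partitions the vertices of a signed graph so as to minimize the weight of positive edges between clusters plus negative edges inside clusters. An instance can have quadratically many edges, while a solution has only $n$ labels. One would therefore like to discard most of the input.

On unweighted complete graphs this costs almost nothing: sketches of size $\tilde O(n/\varepsilon^2)$ preserve the optimum within $1+\varepsilon$ [ACGMW18, BCMT23]. For general weights, the known results are discouraging. One streaming pass needs $\Omega(n^2)$ bits for any finite ratio [ACGMW18]. Shihab, Akter and Sharma [SAS26], who proposed studying *sparsification–approximation trade-offs* for CC, show that $o(n)$ uniform samples give an unbounded ratio. They single out pseudometric weights as the structure that makes sparsification possible.

These barriers concern algorithms that get one look at the data. They leave open whether a general instance always contains a few well-chosen edges that account for its optimum.

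We show that it does, and we determine the price. General weighted CC obeys a **polynomial trade-off** resembling that of graph spanners: about $n^{1+1/k}$ edges give a factor of about $k$, and the exponent $1/k$ is optimal up to a factor less than two.

### 1.1 Contributions

For $\alpha>1$, define
$$c(\alpha)=\log_2\!\left(1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\right).$$
This function satisfies $c(\alpha)>0.53/\alpha$, and $c(\alpha)\to1$ as $\alpha\to1$.

1. **Sparsifiers and algorithms for arbitrary weights (Theorem 3.3).** Every instance has a $(1+\varepsilon)k$-sparsifier with $O(n^{1+1/k}\log n/\varepsilon^2)$ edges. A clustering with the same ratio can be found deterministically in $k$ passes and $\tilde O(n^{1+1/k}/\varepsilon^2)$ space.

2. **The tight trade-off at every budget (Theorems 3.4 and 4.2).** For fixed $\alpha$, an $\alpha$-sparsifier may need $n^{1+c(\alpha)-o(1)}$ edges, even with unit weights. For every budget $m\ge Cn$ we determine the best factor up to a constant. With linearly many edges it is $\Theta(\log n/\log\log n)$.

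3. **A matching bound for all deterministic algorithms (Theorem 5.1).** A deterministic $\alpha$-approximation with $p$ passes and $S$ bits has $pS\ge n^{1+c(\alpha)-o(1)}$. The deterministic multi-pass space complexity of weighted CC is therefore $n^{1+\Theta(1/\alpha)}$.

4. **No randomized approximation scheme in space $n^{2-\gamma}$ (Theorem 5.2).** For every $\gamma>0$ there is an $\varepsilon>0$ such that outputting a $(1+\varepsilon)$-approximate clustering requires $pS=\Omega(n^{2-\gamma})$. By contrast, ratio $2+\varepsilon$ takes two passes and $\tilde O(n^{3/2})$ space.

These results concern information rather than time. Under the Unique Games Conjecture, no constant ratio is achievable in polynomial time [CKKRS06].

### 1.2 Related Work

Weighted CC is equivalent to multicut and has an $O(\log n)$-approximation [GVY96, CGW05, DEFI06]. Pseudometric weights admit ratio $2+\varepsilon$ [FLL26]. The streaming algorithm of [ACGMW18] for general weights uses space $\tilde O(n+|E^-|)$, and the recent sketch of [LNSW26] likewise stores all negative edges when the number of clusters is unrestricted. The multi-pass lower bound of [ACGMW18] is $\Omega(n/p)$. We know of no earlier constant-factor algorithm for general weights in space $n^{2-\Omega(1)}$ and few passes, and no superlinear multi-pass lower bound valid for every constant ratio.

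Our upper bounds follow the sample, solve and filter pattern of Clarkson [Cla95]. Its closest uses are for streaming set cover [HIMV16, Ass17], where Assadi proved a trade-off of similar shape, and for coloring [ASY25]. Lemma 3.2 is a standard relative approximation [LLS01], maintained by merge-and-reduce as in [BCEG07].

Our hard instance rests on the theorem that dense subgraphs of the cube contain long geodesics, due to Leader and Long [LL13] and extending work of Feder and Subi. We use a counting version, proved by the well-known token-swapping argument for increasing trails. Theorem 5.1 exploits the deterministic hardness of telling whether many players' sets nearly coincide, a theme of [CK16].

## 2 Preliminaries

An instance $G=(V,E^+\uplus E^-,w)$ has $n$ vertices and positive weights. Pairs of weight zero are omitted. For a clustering $\mathcal C$, let $\mathrm{obj}^+_G(\mathcal C)$ be the weight of positive edges between clusters and $\mathrm{obj}^-_G(\mathcal C)$ the weight of negative edges inside clusters. Their sum is $\mathrm{obj}_G(\mathcal C)$, with minimum $\mathrm{OPT}(G)$. The notation $\tilde O$ hides polylogarithmic factors.

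The common refinement $\mathcal C\wedge\mathcal C'$ cuts an edge exactly when $\mathcal C$ or $\mathcal C'$ does. Hence $\mathrm{obj}^+$ is subadditive under $\wedge$, and refining never increases $\mathrm{obj}^-$.

No sparse subgraph can preserve the cost of *every* clustering within a finite factor. In the all-negative complete graph, each edge is the only disagreement of some clustering. We therefore ask for a subgraph that certifies the optimum.

**Definition 2.1 (Sparsifier).** A reweighted subgraph $H$ of $G$, with the same signs, is an *$\alpha$-sparsifier* if

- **(S1)** $\mathrm{obj}^+_H(\mathcal C)\le \mathrm{obj}^+_G(\mathcal C)$ and $\mathrm{obj}_H(\mathcal C)\le \mathrm{obj}_G(\mathcal C)$ for every $\mathcal C$, and
- **(S2)** $\mathrm{OPT}(G)\le\alpha\,\mathrm{OPT}(H)$.

Let $\alpha(n,m)$ be the infimum of those $\alpha$ for which every $n$-vertex instance has an $\alpha$-sparsifier with at most $m$ edges.

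Deleting edges always satisfies (S1). The condition rules out reweightings that merely record the answer, such as writing $\mathrm{OPT}(G)/3$ on a triangle with signs $++-$.

Multicut is the case in which each negative edge (a *demand*) outweighs all positive edges together. The demands kept by an $\alpha$-sparsifier then cost at least $\mathrm{OPT}(G)/\alpha$ to separate in the original graph.

In the streaming model each edge appears once per pass, in adversarial order, with an integer weight at most $\mathrm{poly}(n)$. The output is a function of the final memory state. An $\alpha$-approximation outputs either a clustering of cost at most $\alpha\,\mathrm{OPT}$ or a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$.

We use three known results.

**Fact 2.2 (Cut sparsifiers [BSS12]).** For $\eta\in(0,1)$, the positive edges have a reweighted subgraph $\hat G$ with $O(n/\eta^2)$ edges such that $(1-\eta)\,\mathrm{obj}^+_G\le \mathrm{obj}^+_{\hat G}\le \mathrm{obj}^+_G$. Merge-and-reduce computes one deterministically in one pass and $\tilde O(n/\eta^2)$ space [McG14].

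The usual statement for cuts implies this one because $\mathrm{obj}^+$ is half the sum of the cluster boundaries.

**Fact 2.3 (Marton [Mar86]).** Let $\pi$ be a product distribution on $\{0,1\}^m$ and $\nu$ any distribution on $\{0,1\}^m$. Some coupling of the two has expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(\nu\|\pi)/2}$, with divergence in nats.

**Fact 2.4 (Disjointness [KS92, Raz92]).** Deciding with bounded error whether two subsets of $[m]$ are disjoint or share exactly one element takes $\Omega(m)$ bits of communication, even with public coins.

## 3 Edge Sparsifiers for General Weights

Fact 2.2 handles the positive edges, so the difficulty lies with the negative ones. For a nonnegative weighting $u$ of pairs, let $u[\mathcal C]$ be the weight of pairs inside clusters of $\mathcal C$.

**Definition 3.1 (Coreset).** Let $u$ have total weight $U$. An *$(\eta,\theta)$-coreset* of $u$ for a family $\mathcal F$ of clusterings is a weighting $\hat u$ of total weight $U$, supported within the support of $u$, such that
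$$|\hat u[\mathcal C]-u[\mathcal C]|\le\eta\,(u[\mathcal C]+\theta U)\qquad\text{for all }\mathcal C\in\mathcal F.$$

**Lemma 3.2.** For $\eta,\theta\in(0,1]$, there is such a coreset with at most $\lceil 3\ln(4|\mathcal F|)/(\eta^2\theta)\rceil$ pairs. A coreset for all clusterings can be computed deterministically in one pass and $\tilde O(n/(\eta^2\theta))$ space.

One coreset is not enough, because its additive error can dwarf $\mathrm{OPT}$. However, solving it separates almost all negative edges, and we can repeat on the survivors. Truncating the weights makes the number of rounds independent of their range.

> **Algorithm 1: Solve-and-Refine**
>
> **Input:** $G$, an integer $k\ge2$, accuracy $\eta\le1/10$, a guess $\lambda$ for $\mathrm{OPT}(G)$, and a $\beta$-approximate solver.
>
> 1. Set $\Delta=\lceil n^{1/k}\rceil$, $\tau=\lambda/n$, $\bar w_e=\min(w_e,\tau)$ and $R_1=E^-$. Compute $\hat G$ by Fact 2.2.
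> 2. For $i=1,\dots,k$:
>    - Abort if $\bar w(R_i)>3\beta\lambda\Delta^{k-i+1}$.
>    - Let $K_i=\emptyset$ if $i<k$, and let $K_k=\{e\in R_k:w_e>\tau\}$.
>    - Let $u_i$ be $\Delta^{i-k}\bar w$ restricted to $R_i\setminus K_i$. Compute an $(\eta,\frac1{3\beta\Delta})$-coreset $\hat u_i$ for all clusterings.
>    - Form $H_i$ with positive part $\hat G$ and negative part $\hat u_i$ together with $K_i$ at its original weights.
>    - Run the solver on $H_i$ to get $\mathcal C_i$. Let $R_{i+1}$ be the edges of $R_i$ inside clusters of $\mathcal C_i$.
> 3. Return $\mathcal C_1\wedge\dots\wedge\mathcal C_k$.

**Theorem 3.3 (Upper bound).** Let $2\le k\le\log_2n$ be an integer and $\varepsilon\in(0,1]$.

1. Every instance has a $(1+\varepsilon)k$-sparsifier with $O(n^{1+1/k}\log n/\varepsilon^2)$ edges.
2. Given a $\beta$-approximate solver, a deterministic $k$-pass algorithm outputs a $(1+\varepsilon)k\beta$-approximate clustering. Apart from the solver's workspace, it uses $\tilde O(\beta n^{1+1/k}/\varepsilon^2)$ bits. Exhaustive search gives $\beta=1$ within this space.

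In particular, space $\tilde O(n)$ suffices for ratio $O(\log n/\log\log n)$. For sparsifiers, the logarithmic factors in the size can be removed.

**Theorem 3.4 (Linear size).** Every instance has an $O(\log n/\log\log n)$-sparsifier with $O(n)$ edges.

*Proof sketch.* Either some round produces a sparse instance with optimum $\Omega(\mathrm{OPT}/k)$, or every round has a very cheap solution. Up to negligible edges there are only $\exp(O(n\log k/k))$ such solutions, so coresets of sublinear size control them all. Their common refinement would then cost less than $\mathrm{OPT}$. Appendix A contains the full proofs for this section. ∎

## 4 Lower Bound for Sparsifiers

The factor $k$ above comes from overlaying $k$ clusterings. We now show that a loss of this order is unavoidable.

Fix integers $1\le j\le a<D$. Call $x,y\in\{0,1\}^D$ *far* if they agree in fewer than $a$ coordinates. The instance $G_{D,a}$ has the cube edges as positive edges and the far pairs as negative edges, all of weight one.

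**Lemma 4.1.** $\mathrm{OPT}(G_{D,a})\ge a2^{D-1}$.

For a $j$-set $I\subseteq[D]$ and a vertex set $Z$, let $\mathcal C(I,Z)$ make each vertex of $Z$ a singleton and group the other vertices by their restriction to $I$. It cuts at most $j2^{D-1}+D|Z|$ cube edges, so
$$|Z|\le 2^{D-1}/D\quad\Longrightarrow\quad \mathrm{obj}^+(\mathcal C(I,Z))\le(j+1)2^{D-1}.\tag{1}$$
A fixed far pair agrees on a uniformly random $j$-set with probability at most
$$\delta:=\binom aj\Big/\binom Dj\le(a/D)^j.\tag{2}$$

**Theorem 4.2 (The trade-off).**

1. For each fixed $\alpha>1$, there are unit-weight instances whose $\alpha$-sparsifiers all have at least $n^{1+c(\alpha)-o(1)}$ edges.
2. There is a constant $C\ge1$ such that, for large $n$ and all $Cn\le m\le n^2$,
$$\alpha(n,m)=\Theta\!\left(\frac{\log n}{\log(m/n)+\log\log n}\right).$$

*Proof sketch.* Given a sparse set of far pairs, $j$ random coordinates separate all but a $\delta$ fraction of them. Isolating one endpoint of each survivor is cheap. The sparse instance thus pays for $j+1$ coordinates, while the full instance pays for $a$. See Appendix B. ∎

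## 5 Lower Bounds for Streaming Algorithms

An algorithm need not store edges, so Theorem 4.2 does not by itself limit space. Nevertheless, the same exponent applies to every deterministic algorithm.

**Theorem 5.1 (Deterministic algorithms).** For each fixed $\alpha>1$, a deterministic $\alpha$-approximation with $p$ passes and $S$ bits satisfies
$$pS\ge n^{1+c(\alpha)-o(1)}.$$
If $pS=\tilde O(n)$, the ratio must be $\Omega(\sqrt{\log n/\log\log n})$. Both statements hold for multicut.

*Proof sketch.* Splitting the demands between two players cannot work, since overlaying their solutions gives ratio $2$. We use $n^{o(1)}$ players and nearly $1/\delta$ coordinate sets $I_\ell$, chosen so that each far pair agrees on only a few of them. For every $\ell$, each player holds a small set of vertices whose isolation lets $I_\ell$ separate all of that player's demands.

If these sets are independent, the players jointly hold every far pair and the optimum is large. If the sets nearly coincide for a single $\ell$, the optimum is small. A short transcript says little about some $\ell$, and Fact 2.3 then aligns the sets for that $\ell$ without changing the transcript. See Appendix C. ∎

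For ratios close to one, a different construction also covers randomized algorithms.

**Theorem 5.2 (Randomized algorithms).** For every $\gamma>0$ there is an $\varepsilon>0$ with the following property. A $p$-pass, $S$-bit algorithm that outputs a $(1+\varepsilon)$-approximate clustering with probability at least $2/3$ has $pS=\Omega_\gamma(n^{2-\gamma})$, even for multicut.

*Proof sketch.* We build $n^{2-\gamma}$ candidate clusters, each of which either of two players can forbid. Any near-optimal clustering reveals a constant fraction of the candidates allowed by both, and this solves disjointness. See Appendix D. ∎

## 6 Conclusion

Arbitrary weights do not prevent sparsification. They impose a cost of $n^{1+\Theta(1/\alpha)}$ for ratio $\alpha$, whether measured in sparsifier edges or in bits of deterministic multi-pass memory.

Two questions remain. First, the excess of the exponent over $1$ lies between $c(\alpha)$ and $1/(\lceil\alpha\rceil-1)$, and we do not know its exact value. Second, our randomized lower bound covers only ratios near one. We have not ruled out a randomized algorithm with a large constant ratio, near-linear space and few passes.

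## A Full Proofs for Edge Sparsifiers

### A.1 Proof of Lemma 3.2

Draw $s$ pairs independently with probabilities $u_e/U$, and give each draw weight $U/s$. Fix $\mathcal C$ and put $q=u[\mathcal C]/U$. By Bernstein's inequality, the required estimate fails with probability at most
$$2\exp\!\left(-\frac{s\eta^2(q+\theta)^2}{2q+\frac23\eta(q+\theta)}\right)\le2e^{-s\eta^2\theta/3}.$$
For the stated $s$, a union bound over $\mathcal F$ leaves success probability at least $1/2$. For all clusterings, $|\mathcal F|\le n^n$.

For streaming, write the guarantee as $\hat u[\mathcal C]+\theta U\in(1\pm\eta)(u[\mathcal C]+\theta U)$. Since total weights are preserved, this form survives sums of weightings and composes multiplicatively.

Let $h=O(\log n)$ bound the binary logarithm of the stream length, and let $s$ be the size above for accuracy $\eta/(2h)$. Cut the stream into blocks of $s$ pairs, which are the summaries of level zero. Whenever two summaries have the same level, replace them by a coreset of their sum, one level higher. Such a coreset is found in space $\tilde O(s)$ by enumerating all $s$-tuples of stored pairs and testing all clusterings.

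At most $O(h)$ summaries are stored at once. Each stored weight is an integer multiple of $1/s$ times a sum of input weights, so it has a short description. The sum of the final summaries has error $(1\pm\eta/(2h))^h\subseteq1\pm\eta$. ∎

### A.2 Proof of Theorem 3.3

Set $\eta=\varepsilon/10$ and write $\mathrm{OPT}=\mathrm{OPT}(G)$. In a round that does not abort, $u_i$ has total weight at most $3\beta\lambda\Delta$. Hence
$$|\hat u_i[\mathcal C]-u_i[\mathcal C]|\le\eta\,(u_i[\mathcal C]+\lambda)\quad\text{for all }\mathcal C.\tag{3}$$
Also $|K_k|\le\bar w(R_k)/\tau\le3\beta\Delta n$. With coresets of the size given by the first part of Lemma 3.2, each $H_i$ has $O(\beta\Delta n\log n/\eta^2)$ edges.

*Step 1: every completed run bounds its own cost.* Let $\mathcal C^*$ be the output. Subadditivity gives
$$(1-\eta)\,\mathrm{obj}^+_G(\mathcal C^*)\le\sum_i \mathrm{obj}^+_{H_i}(\mathcal C_i).$$
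The negative edges inside clusters of $\mathcal C^*$ are exactly $R_{k+1}$. Since $u_k=w$ on $R_k\setminus K_k$, inequality (3) gives $(1-\eta)\,w(R_{k+1})\le \mathrm{obj}^-_{H_k}(\mathcal C_k)+\eta\lambda$. Therefore
$$\mathrm{obj}_G(\mathcal C^*)\le B:=\frac{\eta\lambda+\sum_i\mathrm{obj}_{H_i}(\mathcal C_i)}{1-\eta}.\tag{4}$$

*Step 2: a correct guess never aborts.* Suppose $0<\mathrm{OPT}/2\le\lambda\le\mathrm{OPT}$. Round 1 passes the test, since $\bar w(E^-)\le n^2\tau\le\lambda\Delta^k$. If round $i$ passes, then $u_i\le w$ and (3) imply, for every $\mathcal C$,
$$\mathrm{obj}_{H_i}(\mathcal C)\le(1+\eta)\,\mathrm{obj}_G(\mathcal C)+\eta\lambda\le(1+2\eta)\,\mathrm{obj}_G(\mathcal C).\tag{5}$$
Thus $\mathrm{obj}_{H_i}(\mathcal C_i)\le\beta(1+2\eta)\mathrm{OPT}\le2.4\beta\lambda$. For $i<k$, (3) now gives
$$\bar w(R_{i+1})=\Delta^{k-i}u_i[\mathcal C_i]\le\Delta^{k-i}\,\frac{2.4\beta\lambda+\eta\lambda}{1-\eta}\le3\beta\lambda\Delta^{k-i}.$$
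So round $i+1$ passes too.

*Step 3: the sparsifier.* If $\mathrm{OPT}=0$, take the empty graph. Otherwise use $\beta=1$ and $\lambda=\mathrm{OPT}$. By (4), some $i$ has $\mathrm{OPT}(H_i)\ge(1-2\eta)\mathrm{OPT}/k$. Divide the weights of this $H_i$ by $1+2\eta$. Then (S1) follows from (5) and Fact 2.2, and (S2) holds with
$$\alpha=k\,\frac{1+2\eta}{1-2\eta}\le(1+\varepsilon)k.$$

*Step 4: the algorithm.* Round $i$ takes one pass, because membership in $R_i$ can be tested from the stored clusterings. The graph $\hat G$ is built during the first pass. A counter for $\bar w(R_i)$ stops a run as soon as its test fails.

Run in parallel the $O(\log n)$ guesses $\lambda=1,2,4,\dots$ up to the largest possible total weight, and return the completed run with the least $B$. For a correct guess,
$$B\le\frac{1+3\eta}{1-\eta}\,k\beta\,\mathrm{OPT}\le(1+\varepsilon)k\beta\,\mathrm{OPT}.$$
Inequality (4) transfers this bound to the returned clustering. To cover $\mathrm{OPT}=0$, compute the components of the positive graph in pass 1, and return them if pass 2 shows that they cost nothing. ∎

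### A.3 Proof of Theorem 3.4

Assume $n$ is large and $\mathrm{OPT}(G)>0$, and scale so that $\mathrm{OPT}(G)=1$. Put
$$k=1+\lceil2\ln n/\ln\ln n\rceil,\qquad\Delta=n^{1/(k-1)},\qquad\tau=1/n.$$
Then $1<\Delta\le\sqrt{\ln n}\le k$. Take $\hat G$ from Fact 2.2 with $\eta=1/2$. It has at most $M=\Theta(n)$ edges. Call one of them *thin* if its weight is at most $1/(8M)$, and *thick* otherwise.

Let $\mathcal F$ consist of the partitions into connected components that arise from $\hat G$ by deleting all thin edges and at most $M/k$ thick ones. Then $|\mathcal F|\le(ek)^{M/k}$.

Define $\bar w,R_i,K_i,u_i,H_i$ as in Algorithm 1 with these parameters, but let $\hat u_i$ be a $(\frac12,\frac1{4\Delta})$-coreset for $\mathcal F$ only. It has $O(\Delta M\log k/k)=o(n)$ pairs. We will choose the $\mathcal C_i$ so as to maintain
$$\Delta^{i-k}\bar w(R_i)\le1.\tag{6}$$
This holds for $i=1$, since $\bar w(E^-)\le n$.

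Given (6), we have $|K_i|\le n$, so $H_i$ has $O(n)$ edges. The total weight of $\hat u_i$ is at most $1$, so $\mathrm{obj}_{H_i}\le \mathrm{obj}_G+1\le2\,\mathrm{obj}_G$. If $\mathrm{OPT}(H_i)>1/(8k)$, halving the weights of $H_i$ gives a $16k$-sparsifier and we are done.

Otherwise an optimal clustering of $H_i$ cuts at most $M/k$ thick edges. Delete these and all thin edges from $\hat G$, and let $\mathcal C_i\in\mathcal F$ be the resulting components. This refines the optimal clustering and cuts the same thick edges. So those thick edges weigh at most $1/(8k)$, and $\mathrm{obj}^-_{H_i}(\mathcal C_i)\le1/(8k)$. The coreset guarantee yields
$$u_i[\mathcal C_i]+w(K_i\cap R_{i+1})\le2\,\mathrm{obj}^-_{H_i}(\mathcal C_i)+\frac1{4\Delta}\le\frac1{2\Delta}.\tag{7}$$
For $i<k$, this gives (6) in the next round.

Suppose all $k$ rounds take the second branch, and let $\mathcal C^*=\bigwedge_i\mathcal C_i$. Counting thin and thick edges separately,
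$$\mathrm{obj}^+_G(\mathcal C^*)\le2\left(\frac18+k\cdot\frac1{8k}\right)=\frac12.$$
By (7) for $i=k$, we also have $\mathrm{obj}^-_G(\mathcal C^*)<1/2$. This contradicts $\mathrm{OPT}(G)=1$. ∎

## B Full Proof of the Sparsifier Lower Bound

### B.1 Proof of Lemma 4.1

Fix a clustering that leaves $q$ cube edges uncut, and put a token on every vertex. For $i=1,\dots,D$ in turn, swap the tokens across every uncut edge of direction $i$. If the token starting at $v$ moves $\ell_v$ times, then $\sum_v\ell_v=2q$.

This token stays in the cluster of $v$ and never repeats a direction. It therefore visits vertices at distances $1,\dots,\ell_v$ from $v$, and at least $\ell_v-(D-a)$ of them are far from $v$. Summing over $v$ counts each far pair at most twice, so
$$\mathrm{obj}^-\ge q-(D-a)2^{D-1}.$$
Adding $\mathrm{obj}^+=D2^{D-1}-q$ proves the lemma. ∎

### B.2 Choice of Parameters

**Lemma B.1.** Fix $\alpha>1$. For large $D$ there are $1\le j\le a<D$ with $a/(j+1)>\alpha$ and $1/\delta=2^{(c(\alpha)-o(1))D}$. Moreover, $c(\alpha)\ge1/(e\alpha\ln2)>0.53/\alpha$.

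*Proof.* Let $\mathrm{Ent}$ denote binary entropy, and put
$$\xi=2^{-\alpha\,\mathrm{Ent}(1/\alpha)}=(\alpha-1)^{\alpha-1}/\alpha^\alpha<1/\alpha.$$
For $y\in(0,1/\alpha)$, take $a=\lfloor\alpha yD\rfloor$ and $j=\lceil a/\alpha\rceil-2$. Then $j+1<a/\alpha$. By Stirling's formula,
$$D^{-1}\log_2(1/\delta)\to\mathrm{Ent}(y)+y\log_2\xi.$$
This concave function of $y$ is maximized at $y=\xi/(1+\xi)<1/\alpha$, with value $\log_2(1+\xi)=c(\alpha)$. By (2), its value at $y=1/(e\alpha)$ is at least $y\log_2e$. ∎

### B.3 Proof of Theorem 4.2

Let $H$ be an $\alpha$-sparsifier of $G_{D,a}$ with at most $2^{D-1}/(D\delta)$ negative edges. By (2), there is a $j$-set $I$ such that at most $2^{D-1}/D$ of these edges have endpoints agreeing on $I$. Let $Z$ contain one endpoint of each such edge.

The clustering $\mathcal C(I,Z)$ separates every negative edge of $H$. By (1) and (S1), $\mathrm{OPT}(H)\le(j+1)2^{D-1}$. Together with Lemma 4.1, this shows that
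$$|E^-(H)|\le\frac{2^{D-1}}{D\delta}\quad\Longrightarrow\quad\alpha\ge\frac a{j+1}.\tag{8}$$
The argument is unchanged if the negative weights are increased, so it covers multicut.

Take $D=\lfloor\log_2n\rfloor$ and pad with isolated vertices. Part 1 follows from (8) and Lemma B.1.

For the lower bound in part 2, take $a=\lfloor D/2\rfloor$ and $j=\lceil\log_2(4Dm/n)\rceil$. If $j\le a$, then $\delta\le2^{-j}$, so $m\le2^{D-1}/(D\delta)$ and (8) gives $\alpha(n,m)\ge a/(j+1)$. If $j>a$, the same inequality holds because $\alpha(n,m)\ge1$.

For the upper bound, use Theorem 3.4 when $Cn\le m\le n\log^3n$. For larger $m$, use Theorem 3.3 with $\varepsilon=1$ and $k=\lceil2\log n/\log(m/n)\rceil$. The sparsifier then has $O(\sqrt{mn}\log n)\le m$ edges, and $\log\log n=O(\log(m/n))$ in this range. ∎

## C Full Proof of the Deterministic Lower Bound

**Construction.** Fix $D,a,j$ with $a/(j+1)>\alpha$, and set
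$$h=\left\lceil\sqrt{D/\log_2D}\right\rceil,\qquad\rho=\frac1{4D},\qquad t=2D\rho^{-h},\qquad N=\left\lfloor\frac{2^{-D/h}}{\delta}\right\rfloor.$$
Our choices of $a$ and $j$ will ensure $N\ge1$.

**Lemma C.1 (Short lists).** There are $j$-sets $I_1,\dots,I_N$ such that, for every far pair $x,y$, the list
$$\Lambda(x,y)=\{\ell:x\text{ and }y\text{ agree on }I_\ell\}$$
has at most $h$ members.

*Proof.* Choose the sets independently and uniformly. The list depends only on $x\oplus y$. By (2), it has more than $h$ members with probability at most $(N\delta)^{h+1}<2^{-D}$. Take a union bound over the values of $x\oplus y$. ∎

The vertices are the pairs $(x,i)$ with $x\in\{0,1\}^D$ and $0\le i\le t$. The vertices $(x,0)$ carry the cube edges, which are positive and of weight one. All other edges are *heavy*, of weight $D2^D$. For each $i\ge1$, a heavy positive edge joins $(x,i)$ to $(x,0)$.

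Player $i\in[t]$ holds sets $Z_{i,1},\dots,Z_{i,N}\subseteq\{0,1\}^D$. For each ordered far pair $(x,y)$, this player contributes a heavy negative edge between $(x,i)$ and $(y,0)$ exactly when
$$x\in Z_{i,\ell}\quad\text{for all }\ell\in\Lambda(x,y).\tag{9}$$
The stream lists the positive edges, followed by the edges of players $1,\dots,t$. No edge is repeated.

Let $\pi$ be the law of a random subset of $\{0,1\}^D$ that contains each element independently with probability $\rho$.

**Lemma C.2 (Independent sets are expensive).** If all $Z_{i,\ell}$ are drawn independently from $\pi$, then $\mathrm{OPT}\ge a2^{D-1}$ with probability at least $1/2$.

*Proof.* For a fixed ordered far pair, each player satisfies (9) independently with probability at least $\rho^h$. So the probability that some pair is contributed by no player is at most $4^De^{-2D}\le1/2$.

Suppose every pair is contributed. A clustering that violates a heavy edge costs more than $a2^{D-1}$. Any other clustering keeps all copies of each $x$ together and separates all far pairs. By Lemma 4.1, it cuts at least $a2^{D-1}$ cube edges. ∎

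**Lemma C.3 (Aligned sets are cheap).** If $|\bigcup_iZ_{i,\ell}|\le2\rho2^D$ for some $\ell$, then $\mathrm{OPT}\le(j+1)2^{D-1}$.

*Proof.* Let $Z$ be this union, and cluster the vertices $(x,i)$ according to the cluster of $x$ in $\mathcal C(I_\ell,Z)$. Consider a negative edge arising from $(x,y)$. If $\ell\notin\Lambda(x,y)$, then $I_\ell$ separates its endpoints. Otherwise (9) gives $x\in Z$, so they are again separated. Since $2\rho2^D=2^{D-1}/D$, inequality (1) applies. ∎

**Lemma C.4 (Alignment).** For each $i$, let $\mathcal A_i$ be a set of inputs for player $i$. Suppose $\mathcal A_1\times\dots\times\mathcal A_t$ has probability at least $2^{-q}$ under the distribution of Lemma C.2, where $q\le\rho^2N2^D/t$. Then this product contains an input satisfying the hypothesis of Lemma C.3.

*Proof.* Let $\nu_i$ be $\pi^{\otimes N}$ conditioned on $\mathcal A_i$, and let $\nu_{i,\ell}$ be its $\ell$-th marginal. Divergence from a product measure is superadditive, so
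$$\sum_{\ell}\sum_i\mathrm{KL}(\nu_{i,\ell}\|\pi)\le\sum_i\mathrm{KL}(\nu_i\|\pi^{\otimes N})=\sum_i\ln\frac1{\pi^{\otimes N}(\mathcal A_i)}\le q.$$
Fix $\ell$ such that the numbers $\kappa_i=\mathrm{KL}(\nu_{i,\ell}\|\pi)$ sum to at most $q/N$.

Draw $Y\sim\pi$. Conditionally on $Y$, draw each $Y_i$ from the coupling of Fact 2.3, so that $Y_i\sim\nu_{i,\ell}$. By Cauchy–Schwarz,
$$\mathbb E\Big|\bigcup_iY_i\Big|\le\mathbb E|Y|+\sum_i\mathbb E|Y_i\triangle Y|\le\rho2^D+\sum_i\sqrt{2^D\kappa_i}\le\rho2^D+\sqrt{\frac{t2^Dq}N}\le2\rho2^D.$$
Fix an outcome of positive probability whose union is no larger than this. Each $Y_i$ lies in the support of $\nu_{i,\ell}$, so it is the $\ell$-th set of some member of $\mathcal A_i$. These members form the required input. ∎

**Proof of Theorem 5.1.** First suppose the algorithm outputs a number. Its *transcript* consists of the memory states at the end of each player's segment in each pass. The transcript has $tpS$ bits and determines the output. The inputs with a given transcript form a product set, since each player's segment only has to take the prescribed incoming states to the prescribed outgoing states.

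By Lemma C.2, some transcript with output at least $a2^{D-1}$ has probability at least $2^{-tpS-1}$. Its product set contains no input with $\mathrm{OPT}\le(j+1)2^{D-1}$, because $\alpha(j+1)<a$. Lemmas C.3 and C.4 therefore force
$$tpS+1>\rho^2N2^D/t.$$

Given $n$, take the largest $D$ with $(t+1)2^D\le n$, and pad with isolated vertices. Each of $t$, $1/\rho$ and $2^{D/h}$ is $2^{O(\sqrt{D\log D})}$. So, provided $N\ge1$,
$$pS\ge\frac n\delta\cdot2^{-O(\sqrt{\log n\log\log n})},\tag{10}$$
with an absolute implied constant.

An algorithm that outputs a clustering can compute its cost with one more pass and an $O(\log n)$-bit counter. Hence (10) holds for it as well.

For fixed $\alpha$, the parameters of Lemma B.1 turn (10) into $pS\ge n^{1+c(\alpha)-o(1)}$. For the second statement, take $a=\lfloor D/2\rfloor$ and $j=\lceil C'\sqrt{D\log D}\rceil$ with $C'$ a large constant. Since $\delta\le2^{-j}$, (10) contradicts $pS=\tilde O(n)$ unless
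$$\alpha\ge a/(j+1)=\Omega\big(\sqrt{\log n/\log\log n}\big).$$
In both cases $N\ge1$ for large $n$. The negative weights can be raised without affecting the proof, which gives the statements for multicut. ∎

## D Full Proof of the Randomized Lower Bound

**Construction.** Choose an integer $L\ge16$ with $\log_2(96L^3)/L\le\gamma$. Set $b=256L^4$ and $\varepsilon=1/(16bL^2)$. Let $D$ be a large multiple of $L$, and put $d=D/L$.

A *position* $x\in\mathbb Z_{2L}^D$ has the *window*
$$W(x)=\{(i,x_i+s):i\in[D],\ 1\le s\le L\}\subseteq[D]\times\mathbb Z_{2L}.$$
A *point* is a pair $(x,\sigma)$ with $\sigma\in\mathbb F_2^{W(x)}$. Its *row $i$* consists of $x_i$ and the bits of $\sigma$ with first index $i$. The vertices are $b$ copies of each point, so $n=b(2L)^D2^{LD}$.

Copies of $(x,\sigma)$ and $(x+e_i,\sigma')$ are joined by a unit positive edge if $\sigma$ and $\sigma'$ agree wherever both are defined. There are $2bDn$ such edges. Each word $z\in\mathbb F_2^{[D]\times\mathbb Z_{2L}}$ defines a *torus* of points $T_z=\{(x,z|_{W(x)}):x\in\mathbb Z_{2L}^D\}$.

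**Lemma D.1.** There is a linear code $\Gamma$ of such words with minimum distance greater than $D$, whose restriction to every window is surjective, and with $|\Gamma|\ge(4^L/(24L))^D\ge b^{-2}n^{2-\gamma}$.

*Proof.* Take the kernel of a random binary matrix with $r=D\lceil\log_2(12L)\rceil$ rows. It contains a nonzero word of weight at most $D$ with probability at most $(2eL)^D2^{-r}<1/2$.

Restriction to a window is surjective if the $LD$ columns outside it have rank $r$. This fails for some window with probability at most
$$(2L)^D2^{r-LD}\le(48L^2/2^L)^D<1/2.$$
Finally, $|\Gamma|\ge2^{2LD-r}\ge(4^L/(24L))^D=(n/b)^2(96L^3)^{-D}$, and $D\le(\log_2n)/L$. ∎

Two vertices form an *$s$-pair* if their positions differ by $L$ in exactly $s$ coordinates and agree in the others. For $s\ge D-d$, their two windows miss at most $dL=D$ bits. Such a pair therefore lies in at most one torus $T_z$ with $z\in\Gamma$.

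Alice holds $A\subseteq\Gamma$ and Bob holds $B\subseteq\Gamma$. The negative edges have weight $n^2$ and are of three kinds:

- all pairs of distinct vertices with the same position;
- Alice's edges, the $(D-d)$-pairs lying in no $T_z$ with $z\in A$;
- Bob's edges, the $(D-d+1)$-pairs lying in no $T_z$ with $z\in B$.

Call a clustering *feasible* if it separates all negative edges. Its clusters have at most one vertex per position, so it leaves $Dn-f$ positive edges uncut for some *deficit* $f\ge0$. Its cost is $(2b-1)Dn+f$.

Put $q=b2^{LD}$, which is at most $|\Gamma|/2$ for large $D$.

**Lemma D.2.** Suppose $A\cap B$ is a uniformly random $q$-subset of $\Gamma$. With probability at least $1/2$, every $(1+\varepsilon)$-approximate clustering is feasible and has deficit at most $Dn/(4L^2)$.

*Proof.* By surjectivity, the number $X$ of chosen tori through a fixed point is hypergeometric with mean $b$ and variance at most $b$. Thus $\mathbb E(X-b)_+\le\sqrt b/2$. There are $n/b$ points, so with probability at least $1/2$ the total excess is at most $n/\sqrt b$.

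At each point, give distinct copies to as many as possible of the chosen tori through it. Let each torus form a cluster, and make unused copies singletons. This clustering is feasible. Complete tori would contain $qD(2L)^D=Dn$ edges in total, and each missing copy loses at most $2D$ of them. The deficit is therefore at most $2Dn/\sqrt b=Dn/(8L^2)$.

Since $\mathrm{OPT}\le2bDn$, a $(1+\varepsilon)$-approximate clustering costs less than $n^2$, so it is feasible. Its deficit exceeds the bound above by at most $2\varepsilon bDn=Dn/(8L^2)$. ∎

**Lemma D.3.** From a feasible clustering with deficit $f\le Dn/(4L^2)$, one can compute a subset of $A\cap B$ of size at least $q/(2b)$, without knowing $A$ or $B$.

*Proof.* The uncut edges of direction $i$ split the vertices into cycles of length $2L$ and paths with at most $2L$ vertices. Counting isolated vertices as paths, there are exactly $f$ paths over all directions. Let $\phi_i$ send each vertex on a cycle to its antipode and fix the other vertices. This permutation preserves clusters and changes only row $i$.

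Put a token on each vertex and apply $\phi_1,\dots,\phi_D$. In total, tokens stand still at most $2Lf\le dn/2$ times. So at least $n/2$ tokens move at least $D-d+1$ times.

For such a token, let $v$ be its start, and let $v'$ and $v''$ be its locations after $D-d$ and $D-d+1$ moves. Feasibility places $v,v'$ in some $T_z$ with $z\in A$, and $v,v''$ in some $T_{z'}$ with $z'\in B$. Each row of $v'$ equals the corresponding row of $v$ or of $v''$, so $v'$ also lies in $T_{z'}$. By uniqueness, $z=z'\in A\cap B$, and the pair $v,v'$ determines this word.

Only $b(2L)^D$ tokens start in any one torus. We thus obtain at least $n/(2b(2L)^D)=q/(2b)$ distinct words. ∎

**Proof of Theorem 5.2.** Take an instance of the problem in Fact 2.4 on $|\Gamma|-q+1$ elements. Both players add the same $q-1$ padding elements to their sets. They map the enlarged universe to $\Gamma$ by a public random bijection, obtaining $A$ and $B$.

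They simulate the streaming algorithm with $2pS$ bits of communication, and Bob applies the procedure of Lemma D.3 to its output. If his list contains a non-padding element, the players check one such element against both sets. They report an intersection only if the check succeeds, so disjoint inputs never cause an error.

If the sets intersect, $A\cap B$ is a uniform $q$-subset of $\Gamma$. With probability at least $\frac12\cdot\frac23$, Bob's list consists of at least $q/(2b)$ of its members. Conditionally on $A$, $B$ and the algorithm's coins, the image of the true common element is uniform in $A\cap B$. It is therefore found with probability at least $1/(6b)$.

Repeating $O(b)$ times solves disjointness. By Fact 2.4,
$$b\,(pS+\log n)=\Omega(|\Gamma|)=\Omega(b^{-2}n^{2-\gamma}).$$
Consecutive admissible values of $n$ differ by a factor depending only on $L$, so padding with isolated vertices extends the bound to all large $n$. ∎
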